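# The Worst Degree Sequence for Monotone Label Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the degree model of Shamir and Szpankowski, the probability of a label depends only on the number of active features in the example. We ask which degree sequence makes prediction hardest when this dependence is monotone. The Shtarkov sum is then neither a product nor a symmetric function of the class sizes. We prove that, for $T$ examples and any number $d\le T$ of degrees, equal class sizes maximize the minimax regret up to an additive $O(\log^2T)$. The worst case regret is $d\,\Psi(T/d^3)+O(\log^2T)$, where $\Psi$ is given explicitly by the polylogarithm of order $1/2$. The proof expresses the regret of every degree sequence through the ladder heights of a sampled Brownian motion, and then bounds a transfer operator by means of an indefinite inner product. We also extend the known expansion of the regret from $d=o(\log T/\log\log T)$ to $d=o(T^{1/5})$, and show that the exponent $1/5$ is optimal. Finally, power-law degrees with exponent $\gamma$ have regret of order $T^{1/(\gamma+2)}$, and we compute the leading constant.**

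## I. Introduction

A learner receives $T$ binary feature vectors and predicts their labels one at a time under logarithmic loss. Its *regret* is the amount by which its loss exceeds that of the best model chosen in hindsight. Shamir and Szpankowski [1] proposed a variant of logistic regression in which an example with $j$ active features, such as a person with $j$ friends, has a positive label with probability $\theta_j$. The minimax regret then depends only on the numbers $T_1,\dots,T_d$ of examples of each degree. For the monotone class $\theta_1\le\dots\le\theta_d$, they evaluated the worst case regret at $T_j=T/d$ and obtained
$$
\frac d2\log\frac{\pi T}{2d}-\log d!+O\big(d!/\sqrt T\big).\tag{1}
$$

Are equal class sizes really the worst case for monotone labels? Without monotonicity, the regret is a sum of $d$ terms, each close to $\frac12\log(\pi T_j/2)$, and concavity answers the question. For very small $d$, monotonicity only subtracts $\log d!$. For larger $d$, however, maximum likelihood pools neighboring classes. The regret then depends on the order of the $T_j$ as well as on their values. An adversary might, for instance, gain by alternating large and small classes.

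We show that no such pattern gains more than $O(\log^2T)$. Theorem 1 gives a formula for the regret of an arbitrary degree sequence. Theorem 2, our main result, maximizes it for every $d\le T$ and bounds how much an unbalanced sequence loses. Theorem 3 extends (1) to $d=o(T^{1/5})$. Theorem 4 and Corollary 1 treat the unimodal and power-law degree sequences typical of networks.

We next review related work. In universal compression, monotone distributions on an alphabet were studied in [2], [3], and the precise expansion in [3] also has a factorial error term. In online learning, monotone experts appear in [4], [5], [6]. In particular, [6] treats the case $T_j\equiv1$ and finds the rate $T^{1/3}$ up to logarithmic factors. General entropy bounds such as [7] lose at least constant factors, so they cannot compare designs whose regrets have the same order. Recent precise results for logistic-type experts [8] concern fixed dimension.

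The closest mathematical work is geometric. Mourtada [9] identified the Gaussian minimax regret of a convex body with the logarithm of its Wills functional. Gao and Vitale [10] computed the intrinsic volumes of the simplex of monotone vectors with *equal* weights (see also [11]). For equal class sizes in the Gaussian model, our polylogarithm can be read off from their formula. Those computations rest on a symmetry that unequal sizes destroy. We know of no earlier sharp comparison between equal and unequal sizes.

Section II fixes the notation, Section III states the results, and Section IV proves them.

## II. Problem Formulation and Notation

Logarithms are natural, $T\ge2$, and constants in $O(\cdot)$ are absolute. We write $y^\pm=\max(\pm y,0)$.

Let $T_j$ be the number of feature vectors with exactly $j$ ones. We call $\mathbf T=(T_1,\dots,T_d)$ the *degree sequence*, and set $t_0=0$ and $t_j=T_1+\dots+T_j$, so that $t_d=T$. The comparator class is
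$$
\mathcal M=\{\boldsymbol\theta:\ 0\le\theta_1\le\dots\le\theta_d\le1\}.
$$
By Shtarkov's theorem [12], the maximal minimax regret for known features is $r(\mathbf T)=\log D(\mathbf T)$, where
$$
D(\mathbf T)=\sum_{k_1,\dots,k_d}\ \sup_{\boldsymbol\theta\in\mathcal M}\ \prod_{j=1}^d\binom{T_j}{k_j}\theta_j^{k_j}(1-\theta_j)^{T_j-k_j}.
$$
This function is not symmetric: $D(1,2,1)=5.724\ldots$, whereas $D(2,1,1)=5.698\ldots$. The *worst case regret* is
$$
r_T^*(\mathcal M)=\max_{T_1+\dots+T_d=T}r(\mathbf T).
$$
The *balanced* sequence $\mathbf T^{\rm bal}$ is defined by $t_j=\lfloor jT/d\rfloor$. We measure imbalance by $\Delta(\mathbf T)=\frac12\sum_j|T_j/T-1/d|$.

Let $B$ be a standard Brownian motion. The ladder heights of $B$ sampled at the times $t_j$ are
$$
H_j=\max_{0\le i\le j}B(t_i)-\max_{0\le i<j}B(t_i).
$$
For $s>0$, and for any real $T_j\ge0$, define
$$
Z_s(\mathbf T)=\mathbf E\prod_{j=1}^d\Big(1+\frac{H_j}{s}\Big).
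$$
Finally, $\mathrm{Li}_\alpha(z)=\sum_{n\ge1}z^n/n^\alpha$ is the polylogarithm.

## III. Main Results

### A. Arbitrary Degree Sequences

Our first result removes the constrained maximization from the Shtarkov sum.

**Theorem 1.** *For every degree sequence,*
$$
r(\mathbf T)=\inf_{s>0}\{\pi s+\log Z_s(\mathbf T)\}+O(\log^2T).\tag{2}
$$
*If $d\le T$, then on the right side $\mathbf T$ may be replaced by any nonnegative real sequence with sum $T$ whose partial sums are within $1$ of the $t_j$.*

### B. The Worst Degree Sequence

For $u>0$ let
$$
\Psi(u)=\min_{0<z<1}\Big\{\sqrt{\pi u/2}\ \mathrm{Li}_{1/2}(z)-\log z\Big\}.\tag{3}
$$
The minimizer $z(u)$ is the unique solution of $\sqrt{\pi u/2}\,\mathrm{Li}_{-1/2}(z)=1$.

**Theorem 2.** *For all $1\le d\le T$,*
$$
r_T^*(\mathcal M)=r(\mathbf T^{\rm bal})+O(\log^2T)=d\,\Psi(T/d^3)+O(\log^2T).\tag{4}
$$
*Moreover, with $z=z(T/d^3)$, every degree sequence satisfies*
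$$
r(\mathbf T)\le d\,\Psi(T/d^3)-\frac{(1-z)^3}{56}\,d\,\Delta(\mathbf T)^3+O(\log^2T).\tag{5}
$$

When $d=O(T^{1/3})$, the number $z$ is bounded away from $1$. If also $d/\log^2T\to\infty$, then (5) forces every maximizing sequence to have $\Delta\to0$.

The series of $\mathrm{Li}_{1/2}$ at $0$ and the classical expansion $\mathrm{Li}_{1/2}(e^{-y})=\sqrt{\pi/y}+\zeta(1/2)+O(y)$ give
$$
\begin{aligned}
\Psi(u)&=\tfrac12\log(\pi e^2u/2)+(\pi u)^{-1/2}+O(1/u), &&u\to\infty,\\
\Psi(u)&=\tfrac32(\pi^2u)^{1/3}+\zeta(1/2)\sqrt{\pi u/2}+O(u^{5/6}), &&u\to0.
\end{aligned}\tag{6}
$$
Thus (4) describes the whole passage from $\frac d2\log(T/d^3)$ to saturation at order $T^{1/3}$. For small $d$ the error term can be made to vanish.

**Theorem 3.** *If $d=o(T^{1/5})$, then both $r_T^*(\mathcal M)$ and $r(\mathbf T^{\rm bal})$ equal*
$$
\frac d2\log\frac{\pi T}{2d}-\log d!+o(1).
$$

The exponent $1/5$ is optimal. For $T^{1/5}\log T\le d=o(T^{1/3})$, equations (4) and (6) show that the regret exceeds this expression by $(1+o(1))\,d^{5/2}/\sqrt{\pi T}$.

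### C. Unimodal and Power-Law Degrees

Define $f(0)=0$, and for $t>0$ define $f(t)>0$ by
$$
\sqrt{t/2\pi}\ \mathrm{Li}_{1/2}\big(e^{-f(t)}\big)=1.
$$

**Theorem 4.** *Suppose that $T_j$ is first nondecreasing and then nonincreasing in $j$. Then*
$$
r(\mathbf T)=\Phi+O\big(\sqrt{\Phi\log T}+\log^2T\big),\qquad \Phi=\inf_{s>0}\Big\{\pi s+\sum_{j=1}^d f(T_j/s^2)\Big\}.
$$

**Corollary 1.** *Fix $\gamma>1$, and let $T_j=\lfloor T_1j^{-\gamma}\rfloor$ for $1\le j\le T_1^{1/\gamma}$. As $T_1\to\infty$,*
$$
r(\mathbf T)\sim\frac{\pi(\gamma+2)}2\Big(\frac{2I_\gamma}{\pi\gamma}\Big)^{\frac{\gamma}{\gamma+2}}T_1^{\frac1{\gamma+2}},\qquad 
I_\gamma=\int_0^\infty\Big(\frac{\mathrm{Li}_{1/2}(e^{-y})^2}{2\pi}\Big)^{1/\gamma}dy.
$$

Here $T\sim\zeta(\gamma)T_1$. Without monotonicity the regret has order $\sum_j\log(1+T_j)\asymp T^{1/\gamma}$. At the preferential attachment exponent $\gamma=3$, monotonicity therefore lowers the regret from order $T^{1/3}$ to order $T^{1/5}$.

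## IV. Analysis

We use three published results.

**(F1) Sakhanenko's coupling** [13], [14]. Let $\xi_1,\dots,\xi_T$ be i.i.d. and centered, with variance $\sigma^2$, and suppose that $\alpha\mathbf E|\xi_1|^3e^{\alpha|\xi_1|}\le\sigma^2$ for some $\alpha>0$. They can be coupled with $B$ so that $\Gamma=\max_{t\le T}|\xi_1+\dots+\xi_t-\sigma B(t)|$ satisfies $\mathbf Ee^{c\alpha\Gamma}\le1+\alpha\sigma\sqrt T$, where $c>0$ is absolute. If $|\xi_1|\le1$, we may take $\alpha=1/2$, and then $\mathbf E\Gamma=O(\log T)$.

**(F2) Spitzer's identity** [15]. Let $N$ be independent of $B$, with $\mathbf P(N=n)=(1-z)z^n$ for $n\ge0$. Then $R=\max\{B(0),B(1),\dots,B(N)\}$ satisfies
$$
\mathbf Ee^{\mathrm ikR}=\exp\sum_{n\ge1}\frac{z^n}n\big(\mathbf Ee^{\mathrm ikB(n)^+}-1\big).
$$

**(F3) Prékopa's theorem** [16]. Marginals of log-concave functions are log-concave.

### A. Proof of Theorem 1

We impose an upper limit on the parameters and track the Shtarkov sum as that limit rises. Let $K_1,\dots,K_d$ be independent, with densities $p_{j,w}(k)=p_{j,0}(k)e^{wk-T_j(\psi(w)-\psi(0))}$. We need two cases.

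- *Binomial:* $K_j\sim\mathrm{Bin}(T_j,\theta)$ with $\theta=1/(1+e^{-w})$. Here $\psi(w)=\log(1+e^w)$, and we set $w_0=-\infty$.
- *Gaussian:* $K_j\sim\mathcal N(T_jw,T_j)$. Here $\psi(w)=w^2/2$, and we set $w_0=0$.

If $T_j=0$, then $K_j=0$. Put $S_{-1}=0$, $S_0=1$ and
$$
S_n(w)=\int\sup_{w_0\le w_1\le\dots\le w_n\le w}\ \prod_{j\le n}p_{j,w_j}(k_j)\,d\mathbf k,
$$
where the integral is a sum in the binomial case. In both cases $S_n(w_0)=1$, and in the binomial case $S_d(\infty)=D(\mathbf T)$. Let $\mathbf E_w$ denote expectation when all parameters equal $w$, and define
$$
X_j(w)=\sum_{l\le j}\big(T_l\psi'(w)-K_l\big),\qquad M_w(i,n)=\mathbf E_w\Big[\max_{i\le j\le n}X_j(w)-X_n(w)\Big].
$$

**Lemma 1.** *The function $S_n(w)$ is nondecreasing in $n$, and*
$$
S_n'=\sum_{i=0}^{n-1}(S_i-S_{i-1})\,M_w(i,n).\tag{7}
$$

*Proof:* We start from the classical description of isotonic estimates by their level sets [17]. For ordered parameters let $J(u)=\#\{l:w_l<u\}$. Then
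$$
\log\prod_{l\le n}\frac{p_{l,w_l}(K_l)}{p_{l,w}(K_l)}=\int_{w_0}^wX_{J(u)}(u)\,du.
$$
Every nondecreasing $J$ with values in $\{0,\dots,n\}$ arises in this way, up to a null set. For $i<j$, the difference $X_j(u)-X_i(u)$ is nondecreasing in $u$. Hence so is the largest maximizer of $j\mapsto X_j(u)$. The maximal likelihood ratio is therefore
$$
\Lambda_n=\exp\int_{w_0}^w\max_{0\le j\le n}X_j(u)\,du.
$$
It is nondecreasing in $n$, and $S_n=\mathbf E_w\Lambda_n$.

The logarithmic derivative in $w$ of $\Lambda_n\prod_{l\le n}p_{l,w}(K_l)$ is $Y_n=\max_{j\le n}X_j(w)-X_n(w)\ge0$. Tonelli's theorem shows that $S_n$ is an indefinite integral of $\mathbf E_w[\Lambda_nY_n]$.

Write $\Lambda_n=\sum_{i=0}^n(\Lambda_i-\Lambda_{i-1})$, with $\Lambda_{-1}=0$. If $\Lambda_i>\Lambda_{i-1}$, then for some $u\le w$ we have $X_i(u)>X_j(u)$ for all $j<i$. The same then holds at $u=w$, so $Y_n=\max_{i\le j\le n}X_j(w)-X_n(w)$. This expression depends only on $K_{i+1},\dots,K_n$, and is thus independent of $\Lambda_i-\Lambda_{i-1}$. Taking expectations gives (7). ∎

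Summation by parts turns the right side of (7) into
$$
\sum_{i=0}^{n-1}S_i\,\big(M_w(i,n)-M_w(i+1,n)\big),\tag{8}
$$
whose coefficients are nonnegative. Induction on $n$ gives a *comparison principle*: functions that equal $1$ at $w_0$ and satisfy (7) with "$\ge$" are upper bounds for the $S_n$. With "$\le$" they are lower bounds.

**The Gaussian case.** Here we write $V_n(L)$ for $S_n(L)$. The kernel
$$
M(i,n)=\mathbf E\Big[\max_{i\le j\le n}B(t_j)-B(t_n)\Big]=\mathbf E\max_{i\le j\le n}\big(B(t_j)-B(t_i)\big)
$$
does not depend on $L$, so $V_n$ is a polynomial.

Let $\Pi_n=\prod_{j\le n}(1+H_j/s)$, with $\Pi_{-1}=0$, and let $m_n=\mathbf E\Pi_n$. Telescoping gives
$$
s(\Pi_n-1)=\sum_{j=1}^n\Pi_{j-1}H_j=\sum_{i=0}^{n-1}(\Pi_i-\Pi_{i-1})(H_{i+1}+\dots+H_n).
$$
If $\Pi_i>\Pi_{i-1}$, then $B(t_i)$ is the running maximum, and the last factor equals $\max_{i\le j\le n}(B(t_j)-B(t_i))$. Independence, as in Lemma 1, yields
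$$
s(m_n-1)=\sum_{i=0}^{n-1}(m_i-m_{i-1})M(i,n)=\mathbf E[\Pi_nY_n],\tag{9}
$$
where now $Y_n=\max_{j\le n}B(t_j)-B(t_n)$. By (7), the transforms $s\int_0^\infty e^{-sL}V_n(L)\,dL$ obey the same recurrence as $m_n$. Consequently
$$
Z_s(\mathbf T)=s\int_0^\infty e^{-sL}V_d(L)\,dL,\qquad V_d(L)=\sum_{k=0}^d\frac{L^k}{k!}\,\mathbf E\,e_k(H_1,\dots,H_d),\tag{10}
$$
where $e_k$ is the elementary symmetric polynomial.

Since $V_d$ is increasing, $Z_s\ge e^{-\pi s}V_d(\pi)$ for every $s$. For a converse, note that the Gaussian likelihood restricted to $0\le w_1\le\dots\le w_d\le L$ is jointly log-concave in $(\mathbf k,\mathbf w,L)$. Maximizing over $\mathbf w$ preserves log-concavity, so $V_d$ is log-concave by (F3).

Put $s_0=V_d'(\pi)/V_d(\pi)$. Then $V_d(L)\le V_d(\pi)e^{s_0(L-\pi)}$, and $s_0\le V_d'(0)=M(0,d)\le2\sqrt T$ by Doob's inequality. Taking $s=s_0+1$ in (10), we conclude that
$$
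\inf_{s>0}\{\pi s+\log Z_s\}=\log V_d(\pi)+O(\log T).\tag{11}
$$

**The binomial case.** Let $\sigma(w)=\sqrt{\theta(1-\theta)}\le e^{-|w|/2}$. By (F1) and Doob's inequality, there is an absolute $C$ such that
$$
|M_w(i,n)-\sigma(w)M(i,n)|\le\varepsilon(w):=C\min\{\log T,\ \sigma(w)\sqrt T\}.\tag{12}
$$
Moving each $t_j$ by at most $1$ changes $M(i,n)$ by $O(\sqrt{\log(d+1)})$. Hence (12) also holds when $M$ is computed from the real sequences allowed in the theorem.

Set $L(w)=\int_{-\infty}^w\sigma=2\arcsin\sqrt\theta$ and $E(w)=\int_{-\infty}^w\varepsilon$. Then $L(\infty)=\pi$ and $E(\infty)=O(\log^2T)$. The functions $U_n^\pm=e^{\pm E}V_n(L)$ satisfy
$$
(U_n^\pm)'=\pm\varepsilon U_n^\pm+\sum_{i=0}^{n-1}(U^\pm_i-U^\pm_{i-1})\,\sigma M(i,n).
$$
The differences in this sum are nonnegative and add up to at most $U_n^\pm$. By (12) and the comparison principle, $U_n^-\le S_n\le U_n^+$. Thus $r(\mathbf T)=\log V_d(\pi)+O(\log^2T)$, and (11) completes the proof. ∎

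### B. Proof of Theorem 2

With $g_j=B(t_{j-1})-B(t_j)$, the distance to the running maximum obeys Lindley's recursion [18]:
$$
Y_j=(Y_{j-1}+g_j)^+,\qquad H_j=(Y_{j-1}+g_j)^-.
$$
Let $Z_s^{(y)}(\mathbf T)$ denote $\mathbf E\prod_j(1+H_j/s)$ when the recursion starts at $Y_0=y\ge0$ instead of $0$.

**Lemma 2.** *We have $e^{-y/s}Z_s\le Z_s^{(y)}\le Z_s$. For the concatenation $\mathbf T\mathbf T'$ of two sequences,*
$$
e^{-1}Z_s(\mathbf T)Z_s(\mathbf T')\le Z_s(\mathbf T\mathbf T')\le Z_s(\mathbf T)Z_s(\mathbf T').
$$

*Proof:* Starting at $y$ can only lower each $H_j$, and it lowers their sum by at most $y$. Since $\log(1+H/s)$ is increasing and $1/s$-Lipschitz in $H$, the first claim follows.

By the Markov property, $Z_s(\mathbf T\mathbf T')=\mathbf E[\Pi_dZ_s^{(Y_d)}(\mathbf T')]$. By (9), $Y_d$ has mean at most $s$ under the probability measure with density $\Pi_d/m_d$. Now apply the first claim and Jensen's inequality. ∎

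The next lemma is the main step. Define
$$
h(t)=t-\operatorname{arsinh}t,\qquad b=\frac{\mathrm{Li}_{1/2}(z)}{2\,\mathrm{Li}_{-1/2}(z)}.
$$
The number $1/(2b)$ is the mean of $n\ge1$ under weights proportional to $z^n/\sqrt n$, so it lies between $1$ and $1/(1-z)$. Furthermore,
$$
\sqrt y\ \mathrm{Li}_{1/2}(e^{-y})=\frac1{\sqrt\pi}\int_{-\infty}^\infty\frac{y\,du}{e^{y(1+u^2)}-1}\quad\text{is decreasing in }y>0.\tag{13}
$$
Its logarithmic derivative at $y=\log(1/z)$ is $1/(2y)-1/(2b)$. Therefore
$$
(1-z)/2\le b\le\min\{1/2,\ \log(1/z)\}.\tag{14}
$$

**Lemma 3.** *Let $0<z<1$, $\tau>0$ and $s=\sqrt{\tau/2\pi}\,\mathrm{Li}_{1/2}(z)$. For all reals $T_j\ge0$ with sum $d\tau$,*
$$
\log Z_s(\mathbf T)\le1-d\log z-\sum_{j=1}^dh\big(b\,(T_j/\tau-1)^+\big).\tag{15}
$$
*If all $T_j=\tau$, then $\log Z_s(\mathbf T)\ge-d\log z$.*

*Proof:* By Brownian scaling we may take $\tau=1$. We will represent a class of size $t$ by a linear operator $A_t$, and find a single norm in which, for all $t\ge0$,
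$$
\|A_t\|\le\lambda(t):=e^{\rho(t)}/z,\qquad\rho(t)=b(t-1)-h\big(b(t-1)^+\big).\tag{16}
$$
The linear terms of $\rho$ will then cancel in the product over the classes. Note that $\lambda(t)\ge1$ by (14).

*Step 1: The operator.* Let $\mathcal V$ be the space of real functions on $\mathbb R$, identified almost everywhere, that are bounded, vanish on $(-\infty,0)$ and decay exponentially. Let $\chi=\mathbf 1_{[0,\infty)}$, and let $P_t$ be convolution with $\mathcal N(0,t)$. For $\varphi\in\mathcal V$ set
$$
m(\varphi)=\frac1s\int\varphi,\qquad G_\varphi=m(\varphi)\chi-\varphi,\qquad A_t\varphi=\chi\cdot\big(m(\varphi)-P_tG_\varphi\big)\in\mathcal V.
$$

Suppose that $\varphi$ is the tail function of a measure on $[0,\infty)$ whose total mass is $m(\varphi)$. Then $G_\varphi$ is its distribution function. Move each point $y$ to $(y+g)^+$, where $g\sim\mathcal N(0,t)$, and multiply its weight by $1+(y+g)^-/s$. The new measure has tail $A_t\varphi$. Its mass is $m(A_t\varphi)$, because $y+g$ integrates to $s\,m(\varphi)$ and $(y+g)+(y+g)^-=(y+g)^+$.

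By induction, if $Y_0$ is independent of $B$ and has mean $s$ and tail $\varphi\in\mathcal V$, then
$$
\mathbf EZ_s^{(Y_0)}(\mathbf T)=m(A_{T_d}\cdots A_{T_1}\varphi).\tag{17}
$$

*Step 2: An eigenvector.* Let $R$ be as in (F2), with tail $\varphi_*\in\mathcal V$ and distribution function $G_*$. Write $\xi=k^2/2$ and $p_t=e^{-t\xi}$. From (F2) and the symmetry of $B(n)$,
$$
\mathbf ER=s,\qquad|\mathbf Ee^{\mathrm ikR}|^2=\frac{1-z}{1-zp_1}.\tag{18}
$$
Conditioning on the first step of the walk gives $G_*=\chi\cdot(1-z+zP_1G_*)$, that is, $A_1\varphi_*=\varphi_*/z$. Equation (17) and Lemma 2 now give $Z_s(1,\dots,1)\ge z^{-d}$, which is the last assertion of the lemma.

We record two computations. By (18), the difference of two independent copies of $R$ has the law of $B(N)$. Hence
$$
\kappa:=\int\varphi_*G_*=\tfrac12\mathbf E|B(N)|=\frac{(1-z)\,\mathrm{Li}_{-1/2}(z)}{\sqrt{2\pi}}.
$$
Next, define a measure on the real line by
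$$
d\mu=\frac{1-z}{k^2(1-zp_1)}\,\frac{dk}{2\pi}.
$$
Expanding the geometric series shows that $\xi p_1\,d\mu=(b\kappa/z)\,d\omega$, where $\omega$ is the probability mixture of the laws $\mathcal N(0,1/n)$, $n\ge1$, with weights proportional to $z^n/\sqrt n$. Under these weights $n$ has mean $1/(2b)$, and $\int\xi\,d\omega$ is the mean of $1/(2n)$. By Jensen's inequality,
$$
\int\xi\,d\omega\ge b.\tag{19}
$$

*Step 3: The norm.* Consider the symmetric, indefinite form
$$
[\varphi,\phi]=\int\varphi\,G_\phi=s\,m(\varphi)m(\phi)-\int\varphi\phi.
$$
With $g\sim\mathcal N(0,t)$,
$$
\begin{aligned}
[A_t\varphi,\phi]-[\varphi,\phi]&=\int(G_\varphi-P_tG_\varphi)\,G_\phi\\
&=\tfrac12\,\mathbf E\int\big(G_\varphi(y+g)-G_\varphi(y)\big)\big(G_\phi(y+g)-G_\phi(y)\big)\,dy.
\end{aligned}\tag{20}
$$
For the second equality, apply the substitution $(y,g)\mapsto(y+g,-g)$ to the absolutely convergent integral $\mathbf E\int(G_\varphi(y)-G_\varphi(y+g))G_\phi(y)\,dy$, and average the two expressions. Thus $[A_t\varphi,\phi]$ is symmetric, and $[A_t\varphi,\varphi]\ge[\varphi,\varphi]$.

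Following the standard construction for indefinite inner products [19], define
$$
\|\varphi\|^2=\frac2\kappa[\varphi,\varphi_*]^2-[\varphi,\varphi].
$$
Write $\varphi=m\varphi_*+v$, where $m=m(\varphi)$ and $\int v=0$, and put $a=[v,\varphi_*]$. Then
$$
\|\varphi\|^2=\kappa m^2+2ma+\frac{2a^2}\kappa+\int v^2=\frac{[\varphi,\varphi_*]^2+a^2}\kappa+\int v^2.\tag{21}
$$
In particular, this norm comes from a positive definite inner product.

*Step 4: The quadratic form bound.* Fix $t$, and write $\lambda=\lambda(t)$ and $\rho=\rho(t)$. We claim that
$$
\big|[A_t\varphi,\varphi]\big|\le\lambda\|\varphi\|^2.\tag{22}
$$
The lower bound holds because $[A_t\varphi,\varphi]\ge[\varphi,\varphi]\ge-\|\varphi\|^2$ and $\lambda\ge1$.

For the upper bound, let $F=(P_t-P_1)G_*$. By (18), its Fourier transform satisfies $|\widehat F|^2\,dk/2\pi=(p_t-p_1)^2\,d\mu$. Likewise, by Plancherel's theorem, (20) equals $\int(1-p_t)\,d\mu$ when $\varphi=\phi=\varphi_*$. Using $A_1\varphi_*=\varphi_*/z$ and $G_v=-v$, we find
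$$
[A_t\varphi_*,\varphi_*]=\frac\kappa z+\int(p_1-p_t)\,d\mu,\qquad
[A_t\varphi_*,v]=\frac az+\int vF,\qquad
[A_tv,v]=-\int vP_tv.
$$
Together with (21), this gives
$$
\begin{aligned}
[A_t\varphi,\varphi]-\lambda\|\varphi\|^2={}&m^2\Big\{\kappa(z^{-1}-\lambda)+\int(p_1-p_t)\,d\mu\Big\}\\
&+\Big\{2ma(z^{-1}-\lambda)-\frac{2\lambda a^2}\kappa\Big\}+\Big\{2m\int vF-\int v(\lambda+P_t)v\Big\}.
\end{aligned}
$$
Maximizing over all real $a$ bounds the second brace by $m^2\kappa(\lambda-z^{-1})^2/(2\lambda)$. Maximizing over all $v\in L^2(\mathbb R)$ bounds the third by $m^2\int(p_t-p_1)^2/(\lambda+p_t)\,d\mu$. Since $(\lambda^2-z^{-2})/(2\lambda)=z^{-1}\sinh\rho$, the total is at most
$$
m^2\Big(I-\frac\kappa z\sinh\rho\Big),\qquad I=\int(p_1-p_t)\,\frac{\lambda+p_1}{\lambda+p_t}\,d\mu.
$$
It remains to prove that $I\le(\kappa/z)\sinh\rho$.

Suppose first that $t=1+\delta$ with $\delta\ge0$. Then $p_t\le p_1\le\lambda$, so the fraction in $I$ is at most $2p_1/(p_1+p_t)$. Hence
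$$
I\le\int2p_1\tanh(\xi\delta/2)\,d\mu\le\delta\int\xi p_1\,d\mu=\frac\kappa z\,b\delta=\frac\kappa z\sinh\rho.
$$

Suppose next that $t=1-\delta$ with $0\le\delta\le1$. Then $p_1\le p_t\le\lambda$, so the fraction is at least $(p_t+p_1)/(2p_t)$. Hence
$$
-I\ge\int p_1\sinh(\xi\delta)\,d\mu=\frac{b\kappa}z\int\frac{\sinh(\xi\delta)}\xi\,d\omega\ge\frac\kappa z\sinh(b\delta)=-\frac\kappa z\sinh\rho.
$$
The last inequality uses (19) and the fact that $\sinh(\xi\delta)/\xi$ is convex and nondecreasing in $\xi\ge0$. This proves (22).

*Step 5: Conclusion.* Polarization of (22) gives $|[A_t\varphi,\phi]|\le\lambda\|\varphi\|\|\phi\|$. The map $\Sigma\phi=2[\phi,\varphi_*]\varphi_*/\kappa-\phi$ preserves the norm, and $[\phi,\Sigma\phi]=\|\phi\|^2$. Therefore
$$
\|A_t\varphi\|^2=[A_t\varphi,\Sigma A_t\varphi]\le\lambda\|\varphi\|\,\|A_t\varphi\|,
$$
which is (16).

Since $G_*\ge1-z$ on $[0,\infty)$, equation (21) shows that every $\varphi\ge0$ satisfies
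$$
(1-z)\,s\,m(\varphi)\le[\varphi,\varphi_*]\le\sqrt\kappa\,\|\varphi\|.
$$
Apply (17) with $Y_0=s$ to the concatenation $\mathbf T^q$ of $q$ copies of $\mathbf T$. By Lemma 2 and (16),
$$
\big(Z_s(\mathbf T)/e\big)^q\le Z_s^{(s)}(\mathbf T^q)\le C_z\prod_{j=1}^d\lambda(T_j)^q,
$$
where $C_z$ depends only on $z$. Take $q$-th roots and let $q\to\infty$. Since $\sum_j(T_j-1)=0$, we obtain (15). ∎

We can now prove Theorem 2. Take $\tau=T/d$. As $z$ ranges over $(0,1)$, the number $s$ of Lemma 3 ranges over $(0,\infty)$, and $\pi s-d\log z$ is $d$ times the expression minimized in (3) for $u=T/d^3$. Theorem 1, applied with the real sequence $(\tau,\dots,\tau)$, and the lower bound in Lemma 3 give
$$
r(\mathbf T^{\rm bal})\ge d\,\Psi(T/d^3)-O(\log^2T).
$$
For arbitrary $\mathbf T$, use (2) and (15) with $z=z(T/d^3)$. The average of $(T_j/\tau-1)^+$ is $\Delta(\mathbf T)$, and $h$ is convex on $[0,\infty)$. Hence
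$$
r(\mathbf T)\le d\,\Psi(T/d^3)-d\,h(b\Delta)+O(\log^2T).
$$
On $[0,1/2]$ we have $h(t)\ge t^3/6-3t^5/40\ge t^3/7$. With (14) this proves (5), and (4) follows. ∎

### C. Proof of Theorem 3

Let $q=\lceil\sqrt T\rceil$. Consider first a sequence whose entries are all at least $q$ and whose sum is $T'\le2T$. For $i<n$ we have $M(i,n)\ge M(n-1,n)\ge\sqrt{q/2\pi}$, so (12) implies
$$
\big(\sigma-\varepsilon\sqrt{2\pi/q}\big)^+M\le M_w\le\big(\sigma+\varepsilon\sqrt{2\pi/q}\big)M.
$$
Let $L_\mp(w)$ be the integrals from $-\infty$ to $w$ of the two factors multiplying $M$. The comparison principle gives $V_d(L_-)\le S_d\le V_d(L_+)$, and $L_\pm(\infty)=\pi+O(T^{-1/4}\log^2T)$. Since $V_d$ has degree $d$ and nonnegative coefficients, the regret equals $\log V_d(\pi)+o(1)$.

Each $H_j$ is at most $(B(t_j)-B(t_{j-1}))^+$, and the product of all $d$ heights equals the product of these independent bounds. Put $\beta=\sqrt{\pi T'/2d}$. Equation (10), with the inequalities of Maclaurin and Cauchy–Schwarz, gives
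$$
\frac1{d!}\prod_{j=1}^d\sqrt{\frac{\pi T_j}2}\ \le\ V_d(\pi)\ \le\ \sum_{k=0}^d\binom dk\frac{\beta^k}{k!}\ \le\ \frac{\beta^d}{d!}\,e^{d^2/\beta}.
$$
The left inequality, applied to $\mathbf T^{\rm bal}$, proves the required lower bound.

For the upper bound, add $q$ to every entry of an arbitrary $\mathbf T$. This cannot decrease $D$, because the sum over the new labels of a supremum is at least the supremum of the sum. Apply the right inequality with $T'=T+dq$. Both $d^2/\beta$ and $d\log(T'/T)$ tend to zero when $d=o(T^{1/5})$. ∎

### D. Proof of Theorem 4 and Corollary 1

Each $M(i,n)$ is the mean of a convex function of independent centered Gaussian increments, so it is nondecreasing in every $T_j$. The same holds for $Z_s$. This follows by induction in (9), using $m_i\ge m_{i-1}$ and the summation by parts in (8).

The function $f$ is increasing, and by (13) the ratio $f(t)/t$ is decreasing and at most $1/2$. For a constant sequence of length $n$, Lemma 3 states that
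$$
nf(\tau/s^2)\le\log Z_s(\tau,\dots,\tau)\le nf(\tau/s^2)+1.
$$
Discard the empty classes and fix $0<\eta\le1$. A unimodal sequence splits into $J=O(\eta^{-1}\log T)$ consecutive runs, within each of which the entries differ by a factor of at most $1+\eta$. Compare each run with constant sequences and apply Lemma 2. For all $s$, this gives
$$
\frac1{1+\eta}\sum_jf(T_j/s^2)-J\ \le\ \log Z_s(\mathbf T)\ \le\ (1+\eta)\sum_jf(T_j/s^2)+J.
$$
Theorem 4 follows from (2) with $\eta=\min\{1,\sqrt{(\log T)/\Phi}\}$.

For the corollary, put $K=T_1^{1/(\gamma+2)}$ and $s=aK$, and extend $T_j$ by zeros. For each $u>0$, the ratio $T_{\lceil Ku\rceil}/K^2$ is at most $u^{-\gamma}$ and converges to it. Also $f(t)\le\min\{t/2,\log(1+\sqrt t)\}$, where the second bound follows from $\mathrm{Li}_{1/2}(z)\le z/(1-z)$. By dominated convergence,
$$
\frac1K\sum_jf(T_j/s^2)\longrightarrow\int_0^\infty f(u^{-\gamma}/a^2)\,du=a^{-2/\gamma}I_\gamma.
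$$
The last equality holds because $f(u^{-\gamma})>y$ exactly when $u<(\mathrm{Li}_{1/2}(e^{-y})^2/2\pi)^{1/\gamma}$.

The sums are decreasing in $a$, so the convergence is locally uniform and small values of $a$ cannot be near-optimal. The term $\pi a$ excludes large values. Thus $\Phi/K\to\min_{a>0}\{\pi a+I_\gamma a^{-2/\gamma}\}$, which is the stated constant. ∎

## V. Conclusion and Further Extensions

For monotone label probabilities, balanced degrees are the worst case up to $O(\log^2T)$ in every dimension $d\le T$, and the single function $\Psi$ describes the resulting regret. The extremal inequality itself, Lemma 3, loses only an additive constant. The larger error comes mainly from the passage between binomial and Gaussian observations.

We have not identified the exact maximizer for finite $T$, and we do not know whether its advantage over the balanced sequence stays bounded. Non-binary labels also remain open, since Lemma 1 relies on a scalar parameter.
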